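# FINITE ALGORITHMS TO MAXIMIZE CONCAVE QUADRATICS BY LINEAR PROGRAMS ON TAME AND ON WILD CONVEX SETS

Claude

*Autonomous unpublished manuscript*

Von Hohenbalken's method reaches the exact maximum of a concave quadratic on a polytope after finitely many linear maximizations and arithmetic steps. This paper asks on which other compact convex sets any method can do so. The set is known in advance, exact linear maximization over it is free, arbitrary real constants are allowed, and the input is an arbitrary strictly concave quadratic.

For tame sets, those definable in $\mathbf R_{\rm an,exp}$, the answer is complete. With arithmetic, comparisons and square roots, only polytopes qualify. With the elementary functions added, the qualifying sets are the semialgebraic ones whose curved pieces lie on conics, cones over conics, semicubical parabolas, or cylinders over these. Without tameness the conclusion fails: every convex body of dimension $n\ge2$ is a limit of strictly convex $C^1$ bodies on which $O(n^4)$ linear maximizations always suffice.

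The paper contains the model of computation, a Galois argument for semialgebraic sets, a non-superposition theorem for the remaining tame sets, and the construction of the wild bodies.

**1.** Let $X\subset\mathbf R^n$ be nonempty, compact and convex, and consider the programs

$$\max_{x\in X}\{cx-\tfrac12xVx\},\qquad V\text{ symmetric and positive definite}. \tag{1}$$

On a polytope they are solved by the finite algorithm of von Hohenbalken [10], which consults $X$ only through *linear programs* $\max_{x\in X}vx$. Its author held that such methods cannot be carried over to nonlinear constraints, since the linear programs would no longer range over finitely many extreme points [10, Section 1].

That explains why one finiteness proof stops, but it does not exclude other uses of the linear programs. On a curved set a linear program solves a nonlinear system, possibly of high degree or transcendental, at no cost. The question is whether finitely many such solutions can be assembled into a solution of (1).

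Section 2 defines *square-root algorithms* and *elementary algorithms*. Both may solve linear programs, and the second kind may also use $\exp$, $\log$, $\sin$ and $\arctan$. We call $X$ *tame* if it is definable in $\mathbf R_{\rm an,exp}$ [7]. This covers sets given by finitely many inequalities in polynomials, exponentials, logarithms and functions analytic on compact boxes, and projections of such sets.

Put
$$N=\{(u,x):x\text{ maximizes }ux\text{ on }X\}.$$
For semialgebraic $X$, project each irreducible component of the complex Zariski closure of $N$ to $x$-space. The closures of the images are the *sheets* of $X$. The sheets of a polytope are the affine hulls of its faces. Those of a solid circular cone are a quadric cone, a circle and three flats.

**Theorem 1.1.** *Let $X$ be tame.*

(a) *A square-root algorithm solves (1) for all $c,V$ if and only if $X$ is a polytope.*

(b) *An elementary algorithm does so if and only if $X$ is semialgebraic and each sheet is one of the following: a flat; a hypersurface in a flat, given by a quadratic equation whose homogenization has rank three; a hypersurface $x_2^2=x_1^3$ in suitable affine coordinates on a flat. In that case no linear program is needed.*

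Thus on a tame set linear programs never make the difference between a finite and an infinite method. On other sets they can do a great deal.

**Theorem 1.2.** *Let $n\ge2$. Every convex body in $\mathbf R^n$ is a Hausdorff limit of strictly convex bodies with $C^1$ boundary, on each of which a square-root algorithm solves (1), for all $c,V$, with $O(n^4)$ linear programs.*

Approximate solution of (1) reduces to linear programs by the ellipsoid method [9]. The known lower bounds for linear-oracle methods (see Pokutta [16] and the references there) concern approximation, and either hide the set from the method or restrict its queries. Combettes and Pokutta [5] compare linear programs with projections on particular sets. Woodstock [18] gives the reduction opposite to ours, approximately in general and exactly on polytopes.

Galois obstructions in optimization go back at least to Bajaj [2]; for nearest-point problems see Draisma et al. [6] and Duff [8]. These works treat algebraic problems without a linear oracle. We know of no earlier result on the exact reduction for a general fixed set. For sets that are not semialgebraic we need a new theorem in the tradition of Ostrowski's work on Hilbert's thirteenth problem [15], namely Theorem 4.3.

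**Notation.** Inner products are written by juxtaposition, and $h(u)=\max_{x\in X}ux$. A *flat* is an affine subspace. *General* means outside a proper algebraic subset or, for analytic data, a proper analytic subset.

We replace $(c,V)$ by $p=(b,A)$, where $A=V^{-1}$ and $b=Ac$, and put
$$\Lambda_p=\{(u,x):x+Au=b\}.$$
By the first order conditions, $N\cap\Lambda_p$ is a single point $y(p)$. Its part $x$ solves (1), and its part $u$ is the gradient there. The map $y$ is continuous. We write $K=\mathbf C(p)$ for the field of rational functions of the data.

**2.** An algorithm for $X$ is a rooted tree, possibly infinite, made of the following steps.

*Initial step.* Store the entries of $c$ and $V$.

*Basic step 1.* Store a real constant, the result of an arithmetic operation on stored numbers, or the square root of a nonnegative stored number.

*Basic step 2.* Branch on the sign of a stored number.

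*Basic step 3.* For a stored vector $v$, store an extreme point $\lambda(v)$ of $X$ that maximizes $vx$.

*Basic step 4* (elementary algorithms only). Store $\exp$, $\log$, $\sin$ or $\arctan$ of a stored number.

*Terminal step.* Return $n$ stored numbers.

For every input and every admissible choice of the map $\lambda$, the run must be defined and must end with the maximizer. No uniform bound on its length is required.

Let $X$ be tame. By analytic cell decomposition [7], $h$ is analytic on finitely many disjoint, connected, open, definable sets $C_j$ with dense union. We call them *cells*.

A cell is *algebraic* if $\nabla h$ is an algebraic function on it, and *transcendental* otherwise. For an algebraic cell put $\delta_j=[\mathbf C(u,\nabla h):\mathbf C(u)]$. Each coordinate of $\nabla h$ then satisfies a polynomial equation $R(u,T)=0$ of degree at most $\delta_j$ in $T$. After subdivision we may assume that the leading coefficients have no zero on the cell.

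For any cell, let $L_j$ be the subspace parallel to the affine hull of $\nabla h(C_j)$. Let $r_j$ be its dimension and $\pi_j$ the orthogonal projection onto it. The Hessian of $h$ at $u\in C_j$ annihilates $L_j^\perp$ by symmetry, and annihilates $u$ by homogeneity. Hence

$$\nabla h\text{ is constant on any path in }C_j\text{ along which }\pi_ju\text{ changes only by a positive factor.} \tag{2}$$

In particular a transcendental cell has $r_j\ge2$.

We now choose $\lambda$. A *label* for $v$ is a triple $(d,j,k)$, with $d\in\mathbf Q^n$ and $k$ a positive integer, such that $dx$ has a unique maximizer on the face $\partial h(v)$, and $v+\varepsilon d\in C_j$ for $0<\varepsilon<1/k$. Labels exist, because the real $d$ that fail either requirement form a definable set of dimension less than $n$.

Take the first label in a fixed enumeration, and let $\lambda(v)$ be the unique maximizer just mentioned. It is an extreme point of $X$, and

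$$\lambda(v)=\lim_{\varepsilon\downarrow0}\nabla h(v+\varepsilon d), \tag{3}$$

since every limit point maximizes $vx$ and, subject to that, $dx$.

**Lemma 2.1.** *Run an algorithm with this $\lambda$ on a nonempty open subset $U$ of a flat of data $p$. On some ball $\Omega\subset U$ the path and the labels are constant, and all stored numbers are analytic. On $\Omega$, a linear program $z=\lambda(v)$ with label $(d,j,k)$ has these properties.*

(a) *If $C_j$ is algebraic, each $z_i$ has degree at most $\delta_j$ over $\mathbf C(v)$.*

(b) *If $C_j$ is transcendental, there are $a_1,\dots,a_s\in\mathbf C(v)$ with $s<r_j$ and independent differentials, such that each $dz_i$ lies in the span of $da_1,\dots,da_s$.*

**Proof.** Record for each input its path, its labels, and an integer bound on the arguments of its sines. There are countably many records. Within a ball in $U$, each belongs to a definable set of inputs. A definable set without interior is nowhere dense, so by Baire's theorem one of these sets has interior. The stored numbers are definable there, hence analytic on a smaller ball.

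(a) The polynomial $R(v+\varepsilon d,T)=\sum_m\varepsilon^mR_m(v,T)$ over $\mathbf C(v)$ is nonzero. Divide by the lowest power of $\varepsilon$ that occurs and use (3). This gives $R_m(v,z_i)=0$ with $R_m\ne0$.

(b) If $\pi_jv\equiv0$, put $\mu=1$. Otherwise shrink $\Omega$ so that some coordinate $\mu$ of $\pi_jv$, in a suitable basis of $L_j$, is positive and bounded. The vector $w=\pi_jv/\mu$ has fewer than $r_j$ nonconstant coordinates. Let $a$ be a maximal set of them with independent differentials. By (2), $\nabla h(v+\varepsilon\mu d)$ is constant along paths on which $w$ is constant, for small $\varepsilon$. By (3), so is $z$. ∎

**3.** This section treats semialgebraic sets. The idea is that the hardest piece of (1) has a symmetric Galois group whose degree exceeds that of every linear program on $X$.

Let $\mathcal G$ be the group of affine maps of $\mathbf C^{2n}$ that preserve $\sum du_i\wedge dx_i$. It is connected and transitive on the hyperplane at infinity. It is also transitive, with connected stabilizers, on ordered pairs of distinct points. The $\Lambda_p$, with $p$ complex, form a dense open part of one orbit, that of the Lagrangian flats.

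We use Kleiman's theorem [12]: in a complex homogeneous space, a subvariety meets a general translate of another in the expected dimension, if at all, and generically transversally.

**Lemma 3.1.** *Let $Z\subset\mathbf C^{2n}$ be an irreducible variety and $\Lambda$ a general $\mathcal G$-translate of a flat $\Lambda_0$. Suppose $\tau=\dim Z+\dim\Lambda-2n\ge0$.*

(a) *The projective closures of $Z$ and $\Lambda$ meet generically transversally, in dimension $\tau$, with no component at infinity.*

(b) *If $\tau\ge1$, then $Z\cap\Lambda$ is irreducible. If moreover $Z$ lies in no hyperplane, the affine hull of $Z\cap\Lambda$ is $\Lambda$.*

**Proof.** (a) Apply Kleiman's theorem in $\mathbf C^{2n}$ and at infinity. The intersection at infinity has dimension at most $\tau-1$, while every component of the projective intersection has dimension at least $\tau$.

(b) Consider the triples $(y,y',g)$ with $y\ne y'$ in $Z\cap g\Lambda_0$. They are fibred over the irreducible variety of quadruples $(y,y',g^{-1}y,g^{-1}y')$, with cosets of connected groups as fibres. So they form an irreducible variety. If the general section were reducible, the pairs on a common component and the other pairs would give two disjoint constructible subsets of full dimension, which is impossible.

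Now let $\Lambda$ be cut out by independent linear forms $H_1,\dots,H_k$ on projective space, and put $Y_i=\overline Z\cap\{H_1=\dots=H_i=0\}$. By the projective dimension theorem every component of $Y_i$ contains the irreducible variety $Y_k$. At a general point of $Y_k$ all these intersections are transversal. Thus $Y_i$ is irreducible, and $H_{i+1}$ vanishes simply along $Y_{i+1}$.

If a linear form $\ell$ vanishes on $Y_{i+1}$, then $\ell/H_{i+1}$ has no pole on the normalization of $Y_i$, and is constant. Descending in $i$, a form that vanishes on $Y_k$ agrees on $\overline Z$ with a combination of the $H_i$. If $Z$ lies in no hyperplane, the form equals that combination. ∎

The incidence variety
$$I=\{(p,Y):Y\in Z\cap\Lambda_p\}$$
is the product of $Z$ with the space of symmetric matrices, and is therefore irreducible.

**Lemma 3.2.** *If $Z$ is irreducible of dimension $n$ and degree $D$, then $\mathbf C(I)$ has degree $D$ over $K$, and its Galois closure has group $S_D$.*

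**Proof.** The degree follows from Lemma 3.1(a) and Bézout's theorem. The Galois group is the monodromy group of the $D$ points in which a Lagrangian flat meets $Z$.

Let $H$ be a general coisotropic flat of dimension $n+1$, and $J$ the symplectic orthogonal of its direction. Then $H/J$ is a plane, and the preimages of its lines are Lagrangian. By Lemma 3.1, $Z\cap H$ is an irreducible curve of degree $D$.

The centre $\mathbf PJ\subset\mathbf P^{2n-1}$ has dimension $n-2$. By Kleiman's theorem it misses the points of $\overline Z$ at infinity. For general $(Y,J)$ with $Y\in Z$, it also misses the directions of the secants of $Z$ through $Y$, which form a set of dimension at most $n$. So the curve projects birationally onto a plane curve of degree $D$.

By the uniform position theorem [1, Ch. III, §1], the line sections of an irreducible plane curve of degree $D$ have monodromy $S_D$. Thus the Lagrangian flats within $H$ already produce $S_D$. ∎

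The *conormal variety* of a variety $S$ is the closure of the set of $(u,x)$ with $x$ a smooth point of $S$ and $u$ annihilating $T_xS$.

**Lemma 3.3.** *Let $S\subset\mathbf C^n$ be irreducible and not a flat. Let $D$ be the degree of its conormal variety $Z$, and $\delta$ the number of points of $Z$ over a general $u$. Then $D\ge3$ and $\delta\le D-2$. Moreover, $D\le4$ exactly for the two curved types in Theorem 1.1(b).*

**Proof.** Put $k=\dim S$. Homogenized in $x$, the ideal of $Z$ is bihomogeneous, so $D$ is the sum of the bidegrees $b_0,\dots,b_k$ of $Z$ [17]. By [14, Theorem 1.4], $b_i$ is the number of critical points of a general linear function on the smooth part of the section of $S$ by $i$ general hyperplanes.

Thus $b_0=\delta$ and $b_k=\deg S\ge2$. Also $b_{k-1}\ge1$, since the general curve section $C$ has a nonconstant tangent direction. This proves the inequalities. If $D\le4$, then either $\deg S=2$, or $\deg S=3$ and $b_{k-1}=1$.

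In the first case $S$ is a quadric of rank at least three in a flat. For rank three its tangent hyperplanes depend on one parameter, so $b_i=0$ for $i\le k-2$, and $D\le4$. For higher rank the general surface section is a smooth quadric, whose conic at infinity is reduced. Then $b_{k-2}\ge1$ and $b_{k-1}=2$, so $D\ge5$.

In the second case the tangent direction maps the normalization of $\overline C$ isomorphically onto a line. So $C$ is a rational plane cubic. A simple pole of its parametrization would be a critical point of the tangent direction. Hence there is a single, triple pole, and the parametrization can be taken polynomial. The components of its derivative share a linear factor, so $C$ is affinely equivalent to $\{(t^2,t^3)\}$.

It follows that $S$ is a cubic hypersurface $g=0$ in a flat, that the leading form of $g$ is a cube, and that $S$ is singular along a flat $x_1=x_2=0$. Since $g\in(x_1,x_2)^2$, both that cube and the lower terms involve $x_1,x_2$ only. Thus $S$ is the stated cylinder. Conversely, that cylinder has $D=3+1$. ∎

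**Theorem 3.4.** *Theorem 1.1 holds for semialgebraic $X$.*

**Proof.** The map $(u,x)\mapsto u+x$ is a homeomorphism of $N$ onto $\mathbf R^n$. So each component $Z_i$ of the Zariski closure of $N$ has dimension $n$ and contains an open piece of $N$. The form $u\,dx$ vanishes along smooth curves in $N$, hence on $Z_i$. Therefore $Z_i$ is the conormal variety of its sheet.

Let $Z$ be a component of greatest degree $D$. The graph of $\nabla h$ over a cell is Zariski dense in some $Z_i$, so Lemma 3.3 gives $\delta_j\le\max(1,D-2)$ for every cell. If all sheets are flats, then $D=1$, $\nabla h$ is constant on each cell, and $X$ is a polytope. Otherwise $D\ge3$.

*Necessity.* Apply Lemma 2.1 to an open set of data with $y(p)\in Z$. The graph of $y$ over $\Omega$ is Zariski dense in $I$. So $K(x)=K(y)\cong\mathbf C(I)$, and the Galois closure $L$ of this field has group $S_D$.

If $D$ is 3 or 4, a square-root algorithm puts $x$ in a tower of quadratic extensions of $K$. This is impossible, since $S_D$ is not a 2-group.

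Let $D\ge5$. The remaining argument is the classical one of Abel and Liouville (compare [11]). An elementary algorithm puts $x$ in a tower $K=F_0\subset F_1\subset\cdots$ of fields of meromorphic functions, each closed under differentiation. Each step adjoins an element of degree less than $D$, or a complex exponential or logarithm.

An exponential that is algebraic over $F_i$ has a power in $F_i$, as one sees by differentiating its norm. A logarithm that is algebraic over $F_i$ lies in $F_i$, as one sees by differentiating its trace. So each step is purely transcendental, or lies in a Galois extension whose group is cyclic or has order at most $(D-1)!$.

Since $A_D$ is simple, nonabelian and of larger order, $\operatorname{Gal}(LF_i/F_i)$ contains $A_D$ for every $i$. It stays transitive, so no $F_i$ contains all coordinates of $x$.

*Sufficiency.* Let $D\le4$. For each component $Z_i$ and each coordinate $x_l$, take a nonzero real polynomial $R_{il}(p,T)$, of degree at most $D$ in $T$, with $R_{il}(p,x_l)=0$ on the incidence variety of $Z_i$. Let $m$ exceed all their degrees. Given $p$, put
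$$p(\varepsilon)=p+(\varepsilon,\varepsilon^m,\varepsilon^{m^2},\dots).$$
Then $R_{il}(p(\varepsilon),T)$ is not the zero polynomial. Compute its lowest nonzero coefficient in $\varepsilon$, and solve that polynomial in $T$ by the classical formulas.

For some $i$ we have $y(p(\varepsilon))\in Z_i$ along a sequence $\varepsilon\downarrow0$. By continuity, the maximizer is among the finitely many vectors formed from the real roots found. A quantifier-free description of $N$ identifies it by sign tests. No linear program has been used, and for $D=1$ arithmetic suffices. ∎

**4.** On a transcendental cell there is no degree to compare, and the number of variables takes its place. By Lemma 2.1(b), a linear program on such a cell is a function of fewer than $r_j$ variables. We show that no analytic functions of so few variables, whatever they are, can solve (1).

Let $\phi$ be convex and analytic on a ball in $\mathbf R^r$, with $r\ge2$. Let $N_0$ be the graph of $\nabla\phi$ and $Z\subset\mathbf C^{2r}$ its Zariski closure. Then $Z$ is irreducible, and every open piece of $N_0$ is Zariski dense in it. Assume

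$$\dim Z=r+\tau\ \text{ with }\ \tau\ge1,\qquad Z\text{ lies in no hyperplane}. \tag{4}$$

We use $p$, $\Lambda_p$, $K$ and $I$ in dimension $r$. Let $\Omega$ be a ball of data, with $A$ positive definite, on which $\nabla\phi(u)+Au=b$ is solvable. Write $y(p)=(u,\nabla\phi(u))$ for the solution, which is analytic. For general $p$, Lemma 3.1 shows that $Z_p=Z\cap\Lambda_p$ is irreducible of dimension $\tau$ and spans $\Lambda_p$.

For $Y=(u,x)$, put $\theta(Y)=db-dA\,u$. This is a system of $r$ covectors on the data space. Its kernel consists of the variations of $p$ that keep $Y$ on $\Lambda_p$. Along the solution,

$$(\nabla^2\phi+A)\,du=\theta(y). \tag{5}$$

The first lemma adapts the argument of Hopf's lemma on products of sections [1, Ch. III, §1].

**Lemma 4.1.** *Let $p$ be general, let $Y_0\in Z_p$, and let $T$ be a subspace of codimension less than $r$ in $\ker\theta(Y_0)$. Then $\theta(Y)$ maps $T$ onto $\mathbf C^r$ for general $Y\in Z_p$.*

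**Proof.** Identify $\ker\theta(Y_0)$ with the symmetric matrices $B$. There $\theta(Y)$ is the map $B\mapsto Bw$, where $w=u_0-u$. If the assertion fails, some nonzero vector $\eta$ of rational functions on $Z_p$ satisfies $\eta Bw=0$ for all $B\in T$. As $B$ runs over all symmetric matrices, the functions $\eta Bw$ then fill a space of dimension less than $r$. This space contains $(\gamma\eta)(\gamma w)$ for every $\gamma\in\mathbf C^r$.

On a normal projective model of $Z_p$, the poles of both factors are bounded independently of $\gamma$. So a nonzero product, known up to a scalar, leaves only finitely many possibilities for the divisor of $\gamma w$. That divisor determines $\gamma$ up to a scalar, because $Z_p$ spans $\Lambda_p$. We obtain a map with finite fibres from an open subset of $\mathbf P^{r-1}$ to a projective space of smaller dimension, which is absurd. ∎

The second lemma is a variant of the theorem that separately algebraic functions are algebraic [4, Ch. IX]. Here the family of sections need not be algebraic.

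**Lemma 4.2.** *Let $p_0\in\Omega$ be general and $y_0=y(p_0)$. Let $\Sigma$ be a germ at $p_0$ of a complex submanifold of the flat $\{p:y_0\in\Lambda_p\}$, of codimension less than $r$ in it. Let $\psi$ be holomorphic on $Z$ near $y_0$, and suppose that*

$$Q_0(p,Y)\,\psi(Y)=Q_1(p,Y)\qquad(p\in\Sigma,\ Y\in Z_p\text{ near }y_0), \tag{6}$$

*where $Q_0,Q_1$ are polynomials in $Y$ with holomorphic coefficients and $Q_0(p_0,y_0)\ne0$. Then $\psi$ is algebraic.*

**Proof.** The variety $Z$ is smooth at $y_0$, and is transversal to $\Lambda_{p_0}$ there because $N_0$ is. Choose $\tau$ affine functions $t$ that vanish at $y_0$ and are local coordinates on $Z_{p_0}$. Near $(p_0,y_0)$ the variety $I$ is a graph $Y=\zeta(p,t)$ with $\zeta$ algebraic. On the flat $\{p:y_0\in\Lambda_p\}$ we have $\zeta(p,0)=y_0$. By implicit differentiation, the Taylor coefficients of $\zeta$ in $t$ are rational functions on that flat, regular at $p_0$.

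Normalize (6) by $Q_0(p,y_0)=1$, substitute $\zeta$, and expand in $t$. This gives a linear system for the finitely many coefficients of $Q_0$ and $Q_1$. The system is defined over the function field of the Zariski closure $\overline\Sigma$. It is solvable in the larger field of meromorphic functions on $\Sigma$, hence also in the function field itself.

Pick $p_1\in\Sigma$ at which $\overline\Sigma$ is smooth and this new solution is regular. Near $(p_1,0)$ in $\overline\Sigma\times\mathbf C^\tau$, the function $\psi\circ\zeta$ is then algebraic.

A vector $(\dot u,\dot x)$ tangent to $Z$ at $Y$ lifts to $I$ over $\dot p$ exactly when $\dot x+A\dot u=\theta(Y)\dot p$. So by Lemma 4.1 the map $\zeta:\Sigma\times\mathbf C^\tau\to Z$ is a submersion at $(p_0,t)$ for general small $t$. It is therefore a submersion at points arbitrarily near $(p_1,0)$. At such a point the algebraic map $\zeta:\overline\Sigma\times\mathbf C^\tau\to Z$ has an algebraic local section. Composing with it shows that $\psi$ is algebraic. ∎

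Let $M$ be the field of complex-valued meromorphic functions on $\Omega$. For $a_1,\dots,a_s\in M$ with independent differentials, let $G(a)$ be the field of all $g\in M$ with $dg$ in the span of the $da_i$. These are the functions that depend locally on $a$ alone.

**Theorem 4.3.** *Assume (4). Let $K=F_0\subset\dots\subset F_m\subset M$ be fields such that each $F_{i+1}$ is either algebraic over $F_i$, or equal to $F_iG(a)$ with $a_1,\dots,a_s\in F_i$ and $s<r$. Then $F_m(y)$ has transcendence degree $\tau$ over $F_m$.*

*In particular, $y$ is not a superposition of algebraic functions and analytic functions of fewer than $r$ variables.*

**Proof.** Call a field $F$ between $K$ and $M$ *free* if it is closed under partial derivatives and $F(y)$ has transcendence degree $\tau$ over it. As the general $Z_p$ is irreducible, the second condition says that a polynomial $Q(p,Y)$ over $F$ which vanishes at $Y=y(p)$ vanishes on all of $Z_p$. Each element of $F(y)$ then extends uniquely to a function on $I$ that is rational on the fibres $Z_p$.

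The field $K$ is free, because the graph of $y$ is Zariski dense in $I$. Algebraic extensions of free fields are free. So let $F$ be free, and put $G=G(a)$ with $a\in F^s$ and $s<r$. If $g\in G$, then $dg=\sum g_i\,da_i$ with $g_i\in G$. Hence $FG$ is closed under derivatives. It remains to take
$$Q=\sum_i g_iR_i(p,Y),\qquad g_i\in G,\quad R_i\in F[Y],\quad Q(p,y(p))=0,$$
and to show that $Q$ vanishes on $Z_p$ for general $p$.

By Lemma 4.1, $\theta(Y)$ and $da$ are independent for general $p$ and general $Y\in Z_p$. This is the nonvanishing of a minor in $F[Y]$. Since $F$ is free, $\theta(y)$ and $da$ are independent. By (5), so are $du$ and $da$.

Let $\mathcal D$ be the set of vector fields on $\Omega$, with coefficients in $F(y)$, that are annihilated by $\theta(y)$ and $da$. They kill $y$ and $G$, and they map $F(y)$ into itself. Let $E$ and $E'$ be their fields of constants in $F(y)$ and in $M$. Then $F(y)$ and $E'$ are linearly disjoint over $E$. Indeed, take a shortest relation among elements of $E'$ with coefficients in $F(y)$, one of them equal to 1. Applying $\mathcal D$ shows that all its coefficients lie in $E$.

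In $F(y)$ write $R_i=\sum_k w_{ik}B_k$, with $w_{ik}\in E$ and the $B_k$ linearly independent over $E$. Since $G\subset E'$, linear disjointness gives $\sum_i g_iw_{ik}=0$ for each $k$. Now extend to $I$, and put
$$\Psi_k(p,Y)=\sum_i g_i(p)\,w_{ik}(p,Y),\qquad\text{so that}\qquad Q=\sum_k\Psi_kB_k .$$
Each $\Psi_k$ is rational on the fibres and vanishes on the graph of $y$.

Work in a complex neighbourhood of $(p_0,y_0)$, with $p_0$ general and $y_0=y(p_0)$. The map $(p,Y)\mapsto(Y,a(p))$ from $I$ to $Z\times\mathbf C^s$ is a submersion there. The extended vector fields of $\mathcal D$ span the tangent spaces of its fibres, and they kill $\Psi_k$. Hence $\Psi_k=\psi_k(Y,a(p))$ with $\psi_k$ holomorphic. Because $du$ and $da$ are independent, the function $\psi=\psi_k(\cdot,a(p_0))$ vanishes on $N_0$ near $y_0$.

Apply Lemma 4.2 with $\Sigma=\{p:y_0\in\Lambda_p,\ a(p)=a(p_0)\}$. It shows that $\psi$ is algebraic. The zeros of a nonzero algebraic function lie in a proper subvariety, whereas every open piece of $N_0$ is Zariski dense. So $\psi=0$. Thus each $\Psi_k$, and with them $Q$, vanishes on $Z_{p_0}$. ∎

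The hyperplane condition in (4) cannot be dropped. For $\phi=\exp u_1+u_2^2$ the equation is solved by Lambert's function of one variable. For support functions, homogeneity supplies the condition.

**Theorem 4.4.** *A tame $X$ that has an elementary algorithm is semialgebraic.*

**Proof.** Suppose first that all cells are algebraic. Then $h=u\nabla h$ satisfies a nonzero polynomial equation on a dense set, hence everywhere. A continuous function with this property is semialgebraic, and then so is $X$.

Otherwise choose a transcendental cell for which $r=r_j$ is greatest. Split the coordinates along $L_j$ and $L_j^\perp$. On a small product of balls in the cell, $h(u',u'')=\phi(u')+\ell u''$ with $\ell$ constant. Fix $u''_0$ there, and restrict the data to
$$A=\operatorname{diag}(A',\mathrm{Id}),\qquad b=(b',\ell+u''_0).$$
On an open set of $(b',A')$, problem (1) becomes $\nabla\phi(u')+A'u'=b'$, with $x'=\nabla\phi(u')$.

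The function $\phi$ satisfies (4). We have $\tau\ge1$ because the cell is transcendental. If $\alpha u'+\beta\nabla\phi(u')$ is constant, then $\alpha=0$ by homogeneity, and $\beta=0$ by the definition of $L_j$ and analyticity.

Apply Lemma 2.1 to this family of data. Square roots, and linear programs on algebraic cells, give algebraic extensions. The elementary functions depend on $1<r$ variables. Linear programs on transcendental cells depend on fewer than $r$ variables, by the choice of $r$. So $x'$, and with it $u'=(A')^{-1}(b'-x')$, lies in a field $F_m$ as in Theorem 4.3. This contradicts $\tau\ge1$. ∎

Theorems 3.4 and 4.4 together prove Theorem 1.1.

**5.** For continuous functions, counting variables gives no obstruction. Theorem 1.2 rests on two classical facts of this kind.

*Kolmogorov* [13]: for $k\ge2$ there are continuous functions $\varphi_{ql}$ on $[0,1]$ such that every continuous function on $[0,1]^k$ has the form $\sum_{q=0}^{2k}\Phi_q\big(\sum_{l=1}^k\varphi_{ql}(t_l)\big)$ with continuous $\Phi_q$.

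*Bary* [3]: every continuous function on a compact interval is a sum of three compositions, each of two absolutely continuous functions.

We store the solution map of (1) in the boundary of $X$. Doing so changes $X$, and hence the map to be stored. To break this circle we store the solution maps of all convex sets in a ball at once.

**Lemma 5.1.** *Given a closed ball in $\mathbf R^n$, there are a continuous nondecreasing $\psi$ on $[1,2]$ with $\psi(1)=0$, and a formula in $c$, $V$ and one real parameter $\sigma$, with these properties. The formula uses arithmetic, square roots and $O(n^4)$ evaluations of $\psi$. For every nonempty compact convex $X$ in the ball, some value of $\sigma$ makes it solve (1) for all $c,V$.*

**Proof.** These sets form a compact metric space. It is therefore the image of the Cantor set under a continuous map $\sigma\mapsto X_\sigma$. The maximizer $x(\sigma,c,V)$ on $X_\sigma$ is unique, hence continuous, and it is bounded.

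Apply $t\mapsto\frac12(1+t/\sqrt{1+t^2})$ to each entry of the data. This identifies the domain of $x$ with a set $W\subset[0,1]^k$, where $k=O(n^2)$, that is open in its closure. Let $\rho$ be the distance from $\overline W\setminus W$. It is positive on $W$. The functions $\rho x_i$ extend continuously by zero to $\overline W$, and then to the cube by Tietze's theorem.

By Kolmogorov's theorem, the quotients $x_i=(\rho x_i)/\rho$ require $(2k+1)(k+n+1)=O(n^4)$ evaluations of continuous functions on compact intervals. An absolutely continuous function is a difference of two continuous nondecreasing ones. So by Bary's theorem each evaluation can be replaced by twelve evaluations of continuous nondecreasing functions. After affine changes of argument and the addition of constants, these finitely many functions can be laid end to end as a single function $\psi$. ∎

**Proof of Theorem 1.2.** Translate the given body $X_0$ so that the origin is interior. Apply Lemma 5.1 to a ball that contains $X_0$ in its interior. With $\bar u=(u_2,\dots,u_n)$, put
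$$g(u)=\int_1^2\max(|u_1|,\,s|\bar u|)\,d\psi(s).$$
This function is sublinear. At any $u\ne0$ the integrand is differentiable for all but at most one $s$, and $d\psi$ has no atoms. So $g$ is differentiable off the origin, and
$$\frac{\partial g}{\partial u_1}(t,1,0,\dots,0)=\psi(t),\qquad1\le t\le2.$$

Take points $v_1,\dots,v_m$ whose convex hull is close to $X_0$, a large power $q$ of two, and a small $\gamma>0$. Let $X$ have the support function
$$h(u)=\Big(\sum_i\max(v_iu,0)^q\Big)^{1/q}+\gamma|u|+\gamma g(u).$$
These choices bring $X$ as close to $X_0$ as desired, and keep it in the ball. It is strictly convex because $h$ is differentiable off the origin. Its boundary is $C^1$ because it has a ball as a Minkowski summand.

A linear program in a direction $u\ne0$ returns $\nabla h(u)$. The gradients of the first two terms of $h$ are computable by arithmetic and square roots. So one linear program, in the direction $(t,1,0,\dots,0)$, yields $\psi(t)$. The formula of Lemma 5.1, with the constant $\sigma$ that belongs to $X$, is the required algorithm. ∎

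This algorithm depends on a real constant that encodes the body, and is not meant for computation. It shows that the impossibility asserted in [10] requires a regularity hypothesis.

Table 1 lists the degrees of Lemma 3.3 for some sheets.

Table 1

| Sheet | Linear program, $\delta$ | Problem (1), $D$ | Permitted in Theorem 1.1(b) |
|---|---|---|---|
| parabola | 1 | 3 | yes |
| ellipse or hyperbola | 2 | 4 | yes |
| semicubical parabola | 1 | 4 | yes |
| cone over a conic | 0 | 4 | yes |
| paraboloid in $\mathbf R^3$ | 1 | 5 | no |
| ellipsoid in $\mathbf R^n$, $n\ge3$ | 2 | $2n$ | no |

Theorem 1.1 needs $V$ to be part of the input: with $V$ fixed as the identity, the ball has a square-root algorithm. The theorem applies to every method that handles the whole class of objective functions permitted in [10], since that class contains all the programs (1). It does not classify the sets that suit the functions $cx+m(xVx)^{1/2}$ alone.
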